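# Occam's Razor versus Domain Knowledge in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare classification under the Solomonoff prior with an arbitrary learning algorithm on an arbitrary problem, which need not be compressible. Given some extra random examples, the posterior vote does as well as the algorithm, up to a term that vanishes when the extra examples far outnumber the bits in the algorithm's code. The simplest consistent hypothesis pays a price that we determine exactly: if the algorithm has error $L$ on binary labels, then that hypothesis has error at most $2L(1-L)+o(1)$. The same curve holds against any simple classifier under an unknown noisy distribution, improving on the known bound $1-2^{-H(L)}$. Finally, when a fixed proportion of the data is labelled, both rules learn all simply described VC classes at the optimal rate, with no logarithmic factor.

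**Keywords.** Supervised learning; Solomonoff prior; no free lunch; minimum description length; agnostic learning.

## 1 Introduction

If all labellings are equally likely, then all classifiers have the same expected error on unseen data [Sch94, Wol96]. The usual moral of these No Free Lunch theorems is that each domain needs an algorithm of its own.

Lattimore and Hutter [LH11] disputed this moral. They showed that the Solomonoff prior offers a small free lunch. They also showed that the rule $A^*$, which selects the simplest labelling consistent with the data, succeeds on compressible problems. However, a specialised algorithm may succeed on a problem that is far from compressible, and on a compressible one it may beat their bound. So the main question remains: can an algorithm designed for a domain do substantially better than the universal prior?

We answer this question in their transductive setting, for every problem and every competing algorithm. The posterior vote matches the competitor (Theorem 3). The rule $A^*$ is within a factor of two, and its exact worst case is the Cover–Hart curve [CH67] (Theorem 6). Against a fixed classifier, the same curve holds for unknown distributions with stochastic labels (Theorem 10). Both rules attain the optimal rate for VC classes (Theorem 11).

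One can of course build a general-purpose rule by testing many programs on held-out data. Our subject is whether the simplicity bias achieves this by itself. The closest earlier results are as follows.

1. Occam bounds [BEHW87, LH11] require a short description of the whole problem. For a class of VC dimension $d$ on $n$ points, this can take order $d\log(n/d)$ bits.
2. Manoj and Srebro [MS23] compare the shortest interpolating program with a fixed classifier of error $L$. They obtain $2L(1-L)$ for independent label noise, but only $1-2^{-H(L)}$ in general, where $H$ is binary entropy. The latter is of order $L\log(1/L)$. Donoho [Don02] had earlier found a factor of two for minimum complexity denoising of stochastic sources.
3. With general priors, Bayes and MDL can be inconsistent classifiers [GL07], and $1-2^{-H(L)}$ is the exact worst case for two-part MDL [ZS25]. An improvement must therefore use more than the description length of the competitor.
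4. In sequence prediction, Solomonoff induction competes with all computable predictors in logarithmic loss; see [EHS26]. This does not settle our question. A learning algorithm need not correspond to any prior on labellings, and small logarithmic regret need not give small classification regret [GL07]. Bounds for online classification with deterministic computable labels appear in [BK26].

Section 2 fixes notation. Section 3 treats the vote and proves the lemma that lets a single prior imitate a learning algorithm. Section 4 treats $A^*$. Two technical proofs are in the appendix.

## 2 Preliminaries

**Notation.** Logarithms written $\log$ are binary, and $\delta\in(0,1/2]$. The letter $c$ denotes a constant that depends only on the reference machines and may change from line to line. We use Bernstein's inequality also for sampling without replacement, as justified by [Hoe63, Theorem 4].

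**Classification.** The feature space $X$ has $n\ge2$ elements and the label set $Y$ has $q\ge 2$. A problem is any $f\in\mathcal M:=Y^X$. Labels are seen on a training set $S\subseteq X$. The loss of a classifier is its error rate on the test set $U:=X\setminus S$.

**The prior.** All machines receive $X$ and $Y$ in a self-delimiting encoding, and $K(\cdot\mid X)$ is prefix complexity given this input. Let $w(g):=\mathbf M(g;X)$ be the Solomonoff probability of the label string of $g$, as in [LH11]. We need only two standard facts [LV08].

- **(P1)** Given $X$, the function $w$ can be enumerated from below, and $\sum_g w(g)\le1$.
- **(P2)** If a prefix-free program of length $k$, given $X$, enumerates from below some $\nu\ge0$ with $\sum_g\nu(g)\le1$, then $w\ge2^{-k-c}\nu$.

Both also hold for $w(g)=2^{-K(g\mid X)}$, and hence so do all our results. With $f$ fixed, write
$$[S]:=\{g\in\mathcal M: g=f\text{ on }S\},\qquad Z(S):=w([S])>0 .$$
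The posterior is $w(g)/Z(S)$ on $[S]$.

**Definition 1 (Universal classifiers).** The rule $A^*$ outputs the $\hat f\in[S]$ of largest weight $w$, with ties broken by a fixed order. For $Y=\{0,1\}$, let $p(y\mid x)$ be the posterior probability that $g(x)=y$. For $v\ge1$, the *vote* $B^*_v$ predicts $1$ at $x$ with probability $\frac12+v\,(p(1\mid x)-\frac12)$, truncated to $[0,1]$.

Thus $B_v^*$ is the Bayes classifier, except that it randomises within $1/(2v)$ of a tie.

**Definition 2 (Learner).** A learner $A$ draws a seed from a finite set with rational probabilities. It then runs a decision tree, determined by the seed, that queries the labels on a set $Q\subseteq X$ and outputs some $h\in\mathcal M$.

A learner is a finite object. If a program implements it, then $K(A\mid X)$ is at most the length of that program, including its parameters, plus a constant.

To compare a universal classifier with $A$, we train it on $S=Q\cup V$. Here $V$ is a uniformly random subset of $X\setminus Q$ of a given size. The loss of $h$ on $U$ is denoted $L_A$. In ordinary supervised learning $Q$ is a uniformly random set chosen by the seed. Then $S$ is uniformly random too, so the universal classifier is told nothing about $A$.

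## 3 Free Lunch Theorem

**Theorem 3 (The vote matches every learner).** *Let $Y=\{0,1\}$, let $A$ make $m$ queries, and let $v\ge2$ satisfy $m+2v\le n$. Choose $|V|$ uniformly from $\{0,\dots,v-1\}$. Then for every problem $f$,*
$$\mathbb E\,L_{B_v^*}\le\mathbb E\,L_A+c\left(\frac{K(A\mid X)+\log v}{v}\right)^{1/4}.$$

We make three remarks before the proof.

1. The additional term depends on neither $f$ nor $n$. For a fixed algorithm with $m$ random examples, taking $v\approx\sqrt m$ makes it vanish while increasing the sample size by a factor $1+o(1)$.
2. The bound can be averaged over any distribution on problems, computable or not. So a free lunch obtained by any short program is also obtained by the vote.
3. Only the code of $A$ is charged. Its output $h$ may be arbitrarily complex.

The difficulty is that $A$ knows which points were sampled and $w$ does not. The next lemma shows that this knowledge is worth very little.

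**Definition 4 (Experiment and forecast).** An *experiment* is a random variable $\omega$, with finitely many values of rational probability, together with a partition of $\mathcal M$ for each value. The cell containing $g$ is $C_\omega(g)$. A *forecast* assigns numbers $R(\omega,C)\ge0$ to the cells, with $\sum_CR(\omega,C)\le1$ for each $\omega$.

Any procedure that queries labels gives an experiment. The cell of $f$ is $[S]$, where $S$ is the set queried.

**Lemma 5.** *Suppose a prefix-free program of length $K_R$, given $X$, prints an experiment and enumerates a forecast $R$ from below. Fix $f$ and an integer $j\ge1$. Put $C=C_\omega(f)$ and $\Gamma=2^{K_R+2j+c}$. Then:*

*(a) $\mathbb P\{R(\omega,C)>\Gamma\,w(C)\}\le2^{-j}$.*

*(b) For every $\alpha>0$, $\ \mathbb P\{R(\omega,C)>\alpha\ge\Gamma\max_{g\in C}w(g)\}\le2^{-j}$.*

*Proof.* Let $R_1\le R_2\le\cdots$ be nonnegative rational approximations converging to $R$.

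(a) We build a function $\nu$ on $\mathcal M$, starting from zero. At stage $s$, let $\varepsilon$ be the least positive value of $R_s$, skipping the stage if there is none. While some $g$ satisfies
$$\mathbb P\{R_s(\omega,C_\omega(g))>2\nu(C_\omega(g))\}>2^{-j},$$
add $\varepsilon/2$ to $\nu(g)$.

Consider the potential $\mathbb E\sum_{C'}\min\{\nu(C'),R(\omega,C')\}$, which is at most $1$. For each $\omega$ in the displayed event, the cell of $g$ still has mass below $R$ after the addition. The potential therefore rises by at least $2^{-j}\varepsilon/2$. Hence every stage terminates, and $\nu$ has total mass at most $2^j$.

Since $\omega$ has finitely many values, the limit satisfies $\mathbb P\{R(\omega,C)>2\nu(C)\}\le2^{-j}$. Otherwise a sufficiently late stage could not have ended. Now apply (P2) to $2^{-j}\nu$, which has a program of length $K_R+j+c$.

(b) For each $i\ge1$ we build a list $G_i$, initially empty. At stage $s$, add $g$ to $G_i$ whenever
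$$\mathbb P\{R_s(\omega,C_\omega(g))>2^{-i}\text{ and }C_\omega(g)\cap G_i=\emptyset\}>2^{-j}.$$
Each addition meets new cells of total probability above $2^{-j}$. Therefore
$$2^{-j}|G_i|\le\mathbb E\,\#\{C':R(\omega,C')>2^{-i}\},\qquad\text{so}\qquad\sum_i2^{-j-i-1}|G_i|\le1 .$$
By (P2), every $g\in G_i$ has $w(g)\ge2^{1-i}/\Gamma$.

The claim is trivial for $\alpha\ge1$, so choose $i$ with $2^{-i}\le\alpha<2^{1-i}$. On the event in (b), we have $R(\omega,C)>2^{-i}$ while $C$ misses the final list $G_i$. By construction this has probability at most $2^{-j}$. ∎

Summing the tails in (a) gives
$$\mathbb E\ln\frac{R(\omega,C)}{w(C)}\le c\,(K_R+1).\tag{1}$$
The lemma has a relative in Shannon theory, where it can suffice for the encoder alone to know which coordinates matter [MWZ08].

To prove the theorem we show that a vote that loses to $h$ could be improved in logarithmic loss. Tilting a predictor in this way is familiar from work on multicalibration and omniprediction [GKRSW22]. Lemma 5 then shows that the prior already contains the improvement.

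*Proof of Theorem 3.* Put $\kappa=K(A\mid X)+\log v$. We may assume $\kappa\le v$. Let $s=\lceil\sqrt{\kappa v}\,\rceil\le v$ and $\gamma=v^{-2}$. Let $\lambda$ be the largest power of two not exceeding $\frac14(\kappa/v)^{1/4}$.

Let $\omega$ consist of the seed and a random ordering of $X$. Let $x_1,x_2,\dots$ be the points outside $Q$ in that order. Put $S_t=Q\cup\{x_1,\dots,x_t\}$, and let $p_t$ be the posterior predictor given $S_t$. Define
$$a_t:=\mathbb E\ln\frac{Z(S_t)}{Z(S_{t+1})}=-\mathbb E\ln p_t(f(x_{t+1})\mid x_{t+1})\ge0 .$$
Let $\Delta_t$ be the expected value of $L_{B_v^*}-L_A$ with training set $S_t$. We must bound $\frac1v\sum_{t<v}\Delta_t$.

*Step 1: tilting.* Fix $x$. For a distribution $p$ on $\{0,1\}$, let $d_p(y)$ be the probability that the vote based on $p$ differs from $y$, minus the indicator of $h(x)\ne y$. Then $|d_p|\le1$, and $d_p(y)$ is $v$-Lipschitz in $p(1)$. Moreover $\bar d_p:=\sum_yp(y)d_p(y)\le1/v$, because the vote is optimal for $p$ unless $|2p(1)-1|<1/v$. The tilted distribution
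$$p^+(y):=p(y)\bigl(1+\lambda(d_p(y)-\bar d_p)\bigr)$$
satisfies
$$\ln p^+(y)\ge\ln p(y)+\lambda d_p(y)-\lambda/v-4\lambda^2,\tag{2}$$
since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$.

*Step 2: an enumerable forecast.* Fix $t<v$. The posterior is not enumerable, so we work with snapshots of it. For each $\omega$ and each cell $C$ of the experiment revealing $S_t$, follow an enumeration $w_1\le w_2\le\cdots$ of $w$. Take a snapshot when $w_i(C)$ first becomes positive. Take another whenever it exceeds $1+\gamma$ times its value at the previous snapshot.

At a snapshot with $z=w_i(C)$, put
$$\bar p(y\mid x):=\frac{w_i\{g\in C:g(x)=y\}+\gamma z}{(1+2\gamma)z}.$$
Then add
$$\frac{\gamma z}{1+\gamma}\prod_{b=1}^s\bar p^{\,+}(y_b\mid x_{t+b})$$
to the subcell of $C$ with labels $y_1,\dots,y_s$ at $x_{t+1},\dots,x_{t+s}$.

The values $z$ grow geometrically, so there are finitely many snapshots and the total added inside $C$ is at most $w(C)$. This defines a forecast $R$ for the experiment revealing $S_{t+s}$, with $K_R\le c\kappa$.

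Now take $C=[S_t]$ and its last snapshot. There $Z(S_t)\le(1+\gamma)z$. Hence $p_t\le(1+2\gamma)\bar p$ for both labels, and so $|p_t-\bar p|\le2\gamma$. By (2),
$$\ln\bar p^{\,+}(y\mid x)\ge\ln p_t(y\mid x)+\lambda d_{p_t}(y)-4\lambda^2-3/v .$$
Also,
$$R(\omega,[S_{t+s}])\ge\frac\gamma4\,Z(S_t)\prod_{b=1}^s\bar p^{\,+}(f(x_{t+b})\mid x_{t+b}).$$
Given the seed and $x_1,\dots,x_t$, the predictor $\bar p^{\,+}$ is fixed and each $x_{t+b}$ is uniform on $X\setminus S_t$. So (1) yields
$$a_t+\dots+a_{t+s-1}\le s\,(a_t-\lambda\Delta_t+4\lambda^2+3/v)+c\kappa.\tag{3}$$

*Step 3: summation.* Consider also the forecast that splits the weight of each cell for $S_0$ equally among its $2^s$ subcells for $S_s$. By (1), it gives $a_0+\dots+a_{s-1}\le s\ln2+c\kappa$.

Sum (3) over $t<v$. Every $a_i$ with $s\le i<v$ occurs $s$ times on the left. Dividing by $s$ and cancelling these terms,
$$\lambda\sum_{t<v}\Delta_t\le\sum_{i<s}a_i+4\lambda^2v+3+\frac{c\kappa v}{s}\le c\sqrt{\kappa v}.$$
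Divide by $\lambda v$. ∎

## 4 Classification by the simplest hypothesis

The rule $A^*$ fits every training label with a single hypothesis, so it also fits any noise. The next theorem determines the cost.

**Theorem 6 (Occam's razor against every learner).** *Let $A$ make $m$ queries, let $|V|=v$, and suppose $2\le v\le u:=n-m-v$. Put*
$$\kappa=K(A\mid X)+\log\frac{(m+v)\,q\log n}{\delta}.$$
*For every problem $f$, with probability at least $1-\delta$, the following both hold with $L=L_A$:*
$$L_{A^*}\le2L-L^2+c\left(\sqrt{\frac{L\kappa}{v}}+\frac\kappa v\right),\tag{4}$$
$$L_{A^*}\le2L-\frac q{q-1}L^2+cq\sqrt{\frac\kappa v}.\tag{5}$$

Again we begin with some remarks.

1. For binary labels the curve in (5) is $2L(1-L)$. Up to the error term, the advantage $1-2L$ over guessing is at worst squared. So $A^*$ beats chance whenever a simple learner does.
2. The learner that makes no queries and outputs $f$ gives $L_{A^*}\le c\kappa/v$, a bound of the kind proved in [LH11].
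3. The curve in (5) is attained for every $q$ and every reference machine (Example 9).

The proof counts the mistakes that a hypothesis makes where $h$ is right. Call $x$ *easy* if $h(x)=f(x)$. Let $N(g)$ be the number of easy points at which $g\ne f$. Let $J$ be the number of easy points in $U$, and $k$ the number of errors of $h$ on $V$.

**Proposition 7.** *Let $A$ be any learner, and let the integers $v=|V|$ and $r$ be determined by its seed. Put $\kappa_0=K(A,v,r\mid X)+\log(1/\delta)$. For every $f$, with probability at least $1-\delta$, the following hold whenever $1\le r<v$:*
$$\frac{N(\hat f)}{J+r}\le\frac k{v-r}+\frac{c\kappa_0+\ln\bigl(Z(S)/w(\hat f)\bigr)}r,\tag{6}$$
$$\sum_{g\in[S]}\frac{w(g)}{Z(S)}\,\frac{N(g)}{J+r}\le\frac k{v-r}+\frac{c\kappa_0}r.\tag{7}$$

*Proof.* Since $N(g)\le J$ on $[S]$, both claims are trivial outside the event $E=\{r\ge1,\ k<v-r\}$.

Let $\omega$ be the seed together with a random ordering of $X$, and let $V$ be the first $v$ unqueried points. Define a forecast as follows. Take $g$ with weight $w(g)$ and run $A$ on $g$. Choose $r$ points of $V$ uniformly and replace their labels by those of the output of $A$. Then $R(\omega,C)$ is the total weight of the outcomes that lie in $C$. This forecast has $K_R\le K(A,v,r\mid X)+c$.

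On $E$, let $T$ be a uniformly random set of $r$ easy points of $V$. Writing $R$ for $R(\omega,[S])$, we have
$$R\ge b\;\mathbb E_T\,Z(S\setminus T),\qquad b:=\binom{v-k}r\Big/\binom vr\ge\Bigl(1-\frac k{v-r}\Bigr)^r.\tag{8}$$

Condition on $E$, the seed and $V\setminus T$. These determine $k$ and $J$. The set $T$ is then uniform among the $r$-subsets of the $J+r$ easy points outside $S\setminus T$. So a given $g\in[S\setminus T]$ belongs to $[S]$ with conditional probability
$$\pi(g)=\binom{J+r-N(g)}r\Big/\binom{J+r}r\le\Bigl(1-\frac{N(g)}{J+r}\Bigr)^r.$$
Hence $W:=\sum_{g\in[S]}w(g)/\pi(g)$ has conditional expectation at most $Z(S\setminus T)$. This gives $\mathbb E[\mathbf 1_EW/Z(S\setminus T)]\le1$.

Given $\omega$, the quantity $W$ does not depend on $T$. Jensen's inequality and (8) therefore give $\mathbb E[\mathbf 1_EWb/R]\le1$. By Markov's inequality and Lemma 5(a), with probability at least $1-\delta$ we have on $E$
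$$\sum_{g\in[S]}\frac{w(g)}{Z(S)}\Bigl(1-\frac{N(g)}{J+r}\Bigr)^{-r}\le e^{c\kappa_0}\Bigl(1-\frac k{v-r}\Bigr)^{-r}.$$
For (6), keep only the term $g=\hat f$. For (7), use the convexity of $(1-z)^{-r}$. In both cases, finish by taking $r$-th roots and using $e^{-y}(1-z)\ge1-y-z$ for $y\ge0$ and $z\in[0,1]$. ∎

To use (6) we need the simplest hypothesis to carry a fair share of the posterior. This is a form of the covering argument of Vereshchagin and Vitányi [VV10], and we prove it in the appendix.

**Lemma 8.** *If $1\le|S|\le m$, then $w(\hat f)\ge Z(S)/(mq\log n)^c$.*

*Proof of Theorem 6.* We may assume $\kappa\le v$. Put $\eta=\sqrt{L\kappa/v}+\kappa/v$. Apply Proposition 7 for each $1\le r<v$ with confidence parameter $\delta/(2v)$, and use Lemma 8. With probability at least $1-\delta/2$, for all such $r$,
$$\frac{N(\hat f)}u\le\Bigl(1-L+\frac rv\Bigr)\Bigl(\frac k{v-r}+\frac{c\kappa}r\Bigr).\tag{9}$$

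Let $\varepsilon$ be the error rate of $h$ on $V\cup U$. By Bernstein's inequality, $k/v\le\varepsilon+c(\sqrt{\varepsilon\kappa/v}+\kappa/v)$ with probability at least $1-\delta/2$. If $k/v>L$, then $v\le u$ implies $\varepsilon\le k/v$ and $k/v-L\le2(k/v-\varepsilon)$. Solving the resulting quadratic inequality gives $k/v\le L+c\eta$.

Take $r=\min\{\lfloor v/2\rfloor,\lceil\sqrt{\kappa v/L}\,\rceil\}$, with $r=\lfloor v/2\rfloor$ if $L=0$. Then
$$\frac\kappa r\le3\eta,\qquad\frac{Lr}v\le\eta,\qquad\frac{1-L+r/v}{1-r/v}\le1-L+\frac{4r}v .$$
So (9) gives $N(\hat f)/u\le L(1-L)+c\eta$. Equivalently,
$$\frac1u\,\#\{x\in U:\hat f(x)=f(x)=h(x)\}\ge(1-L)^2-c\eta.\tag{10}$$
This proves (4).

For (5), identify $Y$ with the integers modulo $q$. Let $\pi_y$ be the fraction of $U$ on which $f=h+y$. Apply (10) to the $q$ learners that output $h+y$, each with confidence parameter $\delta/q$. This changes $\kappa$ by at most a constant factor, and $\hat f$ is the same for all of them. The $q$ sets counted are disjoint, so
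$$1-L_{A^*}\ge\sum_y\pi_y^2-cq\sqrt{\kappa/v}\ge(1-L)^2+\frac{L^2}{q-1}-cq\sqrt{\kappa/v}.\qquad∎$$

**Example 9 (The curve is exact).** Fix $q$ and $\varepsilon\in(0,1)$. Draw the labels of $f$ independently, with probability $\pi_0=1-\varepsilon$ for label $0$ and $\pi_y=\varepsilon/(q-1)$ for each other label. Take $m=0$ and $v=\lfloor n/2\rfloor$, and let $n\to\infty$. The learner that outputs the constant $0$ has loss tending to $\varepsilon$.

Let $\rho_y$ be the expected fraction of $U$ on which $\hat f=y$. The test labels are independent of $\hat f$. So (10), for the constant learner $y$ and $\delta=1/n$, gives $\rho_y\pi_y\ge\pi_y^2-o(1)$. Both vectors sum to one, which forces $\rho_y\to\pi_y$. Therefore
$$\mathbb E\,L_{A^*}\to1-\sum_y\pi_y^2=2\varepsilon-\frac q{q-1}\varepsilon^2 .$$

**Stochastic labels.** Now let the examples come from an unknown distribution, which may be incomputable and may be concentrated on a tiny part of $X$. Lemma 5 no longer applies, because the experiment has no short description. Against a fixed classifier we can replace it by a direct construction.

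**Theorem 10.** *Let $A^*$ receive $m\ge2$ independent examples from any distribution $\mathcal D$ on $X\times Y$. Fix $h\in\mathcal M$ and put*
$$L=\mathcal D\{h(x)\ne y\},\qquad\kappa=K(h\mid X)+\log\frac{mq\log n}\delta .$$
*With probability at least $1-\delta$, either no labelling fits the sample, or $L_{A^*}:=\mathcal D\{\hat f(x)\ne y\}$ satisfies (4) and (5) with $v=m$.*

For $X=\{0,1\}^\ell$ and $w(g)=2^{-K(g\mid X)}$, the rule $A^*$ returns the shortest description of a total classifier that interpolates the data. The dependence on $X$ is only $\log\ell$. So for total classifiers on inputs of length $2^{o(m)}$, the theorem closes the gap between the two curves of [MS23]. Independent label noise is already the worst case.

*Proof.* It suffices to prove the analogue of (10), and we may assume $L<1$. For $I\subseteq[m]:=\{1,\dots,m\}$, let $Z(I)$ be the weight of the hypotheses that fit the examples indexed by $I$. Let $\mathcal E$ be the set of indices at which $h$ is right, and put $k=m-|\mathcal E|$. Fix $1\le r<m$. Work on the event that some labelling fits the sample and $k<m-r$.

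Define $\nu$ by taking $g$ with weight $w(g)$ and overwriting each $g(x)$ by $h(x)$, independently with probability $\lambda=r/m$. By (P2), $w\ge e^{-c\kappa}\nu$.

Suppose $g$ errs exactly at the indices $F\subseteq\mathcal E$. No feature has both an index in $F$ and an index outside $\mathcal E$, because the sample is consistent. So the overwritten $g$ fits the sample with probability at least
$$\lambda^{|F|}(1-\lambda)^k\ge\sum_{F\subseteq T\subseteq\mathcal E,\ |T|=r}\lambda^r(1-\lambda)^{m-r}.$$
Sum over $g$ and use $\binom mr\lambda^r(1-\lambda)^{m-r}\ge1/(m+1)$. For a uniformly random $r$-subset $T$ of $\mathcal E$, we obtain
$$Z([m])\ge e^{-c\kappa}\Bigl(1-\frac k{m-r}\Bigr)^r\,\mathbb E_T\,Z([m]\setminus T).\tag{11}$$

Put $\beta(g)=\mathcal D\{g(x)=y\mid h(x)=y\}$. Let $W$ be the sum of $w(g)\beta(g)^{-r}$ over the $g$ that fit the sample. Almost surely these all have $\beta(g)>0$. Given $\mathcal E$, $T$ and the examples outside $T$, the examples in $T$ are independent draws from $\mathcal D(\cdot\mid h(x)=y)$. So $W$ has conditional expectation at most $Z([m]\setminus T)$.

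As in Proposition 7, Jensen's and Markov's inequalities give $W\le(2m/\delta)\,\mathbb E_TZ([m]\setminus T)$, except with probability $\delta/(2m)$. Together with (11) and Lemma 8, this yields
$$1-\beta(\hat f)\le\frac k{m-r}+\frac{c\kappa}r .$$
This inequality is trivial when $k\ge m-r$. A union bound makes it hold for all $r$ with probability at least $1-\delta/2$.

Since $\mathcal D\{h(x)=y\ne\hat f(x)\}=(1-L)(1-\beta(\hat f))$, we have the analogue of (9). Bernstein's inequality gives $k/m\le L+c\eta$. The choice of $r$ and the argument with the shifts $h+y$ are the same as in Theorem 6. ∎

**Optimal rates.** We return to the sampling scheme of [LH11], in which each point enters $S$ independently with probability $\theta$. Here we can remove the logarithmic terms entirely.

**Theorem 11.** *Let $\theta\in(0,1)$ be rational and let $\mathcal H\subseteq\{0,1\}^X$ have VC dimension at most $d$, where $d\ge1$. Put*
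$$\kappa=d+K(\mathcal H,\theta\mid X)+\log(1/\delta).$$
*For every $f\in\mathcal H$, with probability at least $1-\delta$:*

*(a) the vote, for any value of its parameter, makes at most $c\kappa/\theta$ mistakes in expectation over its own coins;*

*(b) $A^*$ makes at most $c_\theta\kappa$ mistakes, where $c_\theta$ depends only on $\theta$ and the reference machines.*

Two remarks put these bounds in context.

1. They do not depend on $n$, and neither classifier is told $\mathcal H$. For halfspaces on rational points, $K(\mathcal H\mid X)\le c$. By comparison, the bound in [LH11] can be of order $d\log(n/d)$ mistakes for fixed $\theta$.
2. For $\theta\le1/2$, no algorithm can guarantee fewer than order $d/\theta$ mistakes. To see this, give independent random labels to $d$ blocks of $\lceil1/\theta\rceil$ points. Each block is missed by $S$ with constant probability.

*Proof.* We prove the claims with failure probability $c\delta$, which suffices after rescaling $\delta$. We may assume that $\theta n$ exceeds a large multiple of $\kappa$, since otherwise both claims are trivial.

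*Step 1: a competitor.* Hanneke [Han16] gives an algorithm, computable from $\mathcal H$, whose error after $m$ independent examples is at most $c(d+\log(1/\delta))/m$ with probability at least $1-\delta$. It does not need to know $\delta$.

Let the seed of $A$ choose $M\sim\mathrm{Bin}(n,\theta)$. Put $v=\lfloor M/2\rfloor$ and $r=\lfloor v/2\rfloor$, and let $Q$ be a uniform set of size $M-v$. Then $S=Q\cup V$ has the required distribution.

From $Q$, taken in random order, we can simulate $|Q|$ independent uniform examples. If $i$ distinct points have been used, repeat a uniformly chosen one with probability $i/n$, and otherwise take the next point of $Q$. Let $h$ be the output of Hanneke's algorithm on these examples. Then $K(A,v,r\mid X)\le c\kappa$.

By Hanneke's theorem and Bernstein's inequality, the following event $G$ has probability at least $1-3\delta$:

- $\theta n/2\le M\le2\theta n$;
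- $h$ errs on at most $D:=\lceil c\kappa/\theta\rceil$ points of $X$;
- $k\le c\kappa$.

For the last item, note that $k$ has conditional mean at most $3\theta D$ when the first two hold.

On $G$ we have $J+r\le n$ and $v-r\ge r\ge\theta n/16$. By (7), the posterior mean number of mistakes is at most $D+c\kappa/\theta$. At each point, the vote errs with at most twice the posterior probability of the wrong label. This proves (a). By (6), part (b) will follow once we show that, with probability at least $1-c\delta$,
$$\ln\bigl(Z(S)/w(\hat f)\bigr)\le c_\theta\kappa.\tag{12}$$

*Step 2: the weight $Z(S)$ takes few scales.* Write $\ell(T)=\lfloor-\log Z(T)\rfloor$. Form $S'\supseteq S$ by adding each remaining point independently with probability $1/2$. Let $E$ be the event that $h=f$ on $S'\setminus S$. Given any outcome in $G$, this event has probability at least $2^{-D}$.

Consider the forecast for $S'$ that moves the weight $w$ of each cell for $S$ to the subcell agreeing with $h$ on $S'\setminus S$. On $E$, it assigns $Z(S)$ to $[S']$. So Lemma 5(a) provides a positive integer $B\le c(D+\kappa)$ with
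$$\mathbb P\{E,\ \ell(S')-\ell(S)\ge B\}\le\delta2^{-D}.$$

Put $p_i=\mathbb P\{\ell(S)=i\}$ and $p'_i=\mathbb P\{\ell(S')=i\}$. Take $\gamma=\gamma(\theta)>0$ from Lemma 12 in the appendix. Define $\tau$ by $B\tau^\gamma=\delta2^{-D}$, and let $\Lambda=\{i:p_i\ge\tau\}$. Since $\ell(S')\ge\ell(S)$, that lemma and the Cauchy–Schwarz inequality give
$$\mathbb P\{\ell(S)\notin\Lambda,\ \ell(S')-\ell(S)<B\}\le\sum_{b=0}^{B-1}\sum_{i\notin\Lambda}p_i^{1/2+\gamma}(p'_{i+b})^{1/2}\le B\tau^\gamma=\delta2^{-D}.$$
Adding the last two bounds,
$$2^{-D}\,\mathbb P\{G,\ \ell(S)\notin\Lambda\}\le\mathbb P\{E,\ \ell(S)\notin\Lambda\}\le2\delta2^{-D}.$$
Thus $\ell(S)\in\Lambda$ with probability at least $1-5\delta$. Moreover $|\Lambda|\le1/\tau\le2^{c_\theta\kappa}$.

*Step 3: a simple hypothesis at each scale.* Apply Lemma 5(b) to the forecast $R(\omega,C)=w(C)$ for $S$, with $j=\lceil\log(1/(\tau\delta))\rceil$ and $\alpha=2^{-i-1}$ for each $i\in\Lambda$. If $\ell(S)=i$, then $\alpha<Z(S)\le2\alpha$. So, outside an event of probability at most $\delta$, having $\ell(S)\in\Lambda$ implies $w(\hat f)\ge Z(S)/(2\Gamma)$. Since $\log\Gamma\le c_\theta\kappa$, this proves (12). ∎

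## 5 Discussion

**Summary.** In transductive classification, the advantage of a specialised algorithm over the Solomonoff prior can be bought back with extra random examples. For a fixed accuracy, their number is proportional to the length of the algorithm's code, whatever the problem. This agrees with the No Free Lunch theorems, because on most problems no short program beats chance.

The results also separate Occam's principle, which keeps the simplest hypothesis, from that of Epicurus, which keeps all consistent ones. By Lemma 8 their code lengths for the data are almost equal. Yet on the binary problems of Example 9, with $\varepsilon<1/2$, the first has limiting error $2\varepsilon(1-\varepsilon)$. The vote of Theorem 3 has limiting error $\varepsilon$.

Universality enters the proofs in a specific way. The prior dominates modified versions of itself, in which some labels are supplied or corrected by the competitor. The priors used in the lower bounds of [GL07, ZS25] need not have this property.

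**Assumptions.** Both classifiers are incomputable, and the constants depend on the reference machines. Our bounds hold in expectation or with high probability, whereas [LH11] states its bound for individual random training sets.

Theorem 3 averages over the sample size, and we do not know whether its exponent $1/4$ can be improved. Theorem 10 concerns total classifiers on a finite feature space, so it does not cover the infinite inputs allowed in [MS23]. We also do not know whether $c_\theta$ in Theorem 11 can be taken of order $1/\theta$ for $A^*$, as it can for the vote.

## A Technical proofs

*Proof of Lemma 8.* We use a potential function of the kind used for online set cover [AAABN09]. Let $\mathcal C$ be the family of subsets of $\mathcal M$ obtained by prescribing between $1$ and $m$ labels. Then $|\mathcal C|\le(nq)^m$.

Choose $i$ with $2^{-i}<Z(S)\le2^{1-i}$. Applying (P2) to the uniform distribution shows that $1\le i\le m\log q+c$. Put $a=2^i\lceil\log(2|\mathcal C|)\rceil$.

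Enumerate $w$ as a sequence of rational increments $(g,\varepsilon)$ with $\varepsilon\le1/a$, while building a list $G$. For $C\in\mathcal C$, let $\psi(C)=0$ if $G$ meets $C$. Otherwise let $\psi(C)$ be the product of $1+a\varepsilon$ over the increments so far that lie in $C$. Define
$$\Psi=\frac1{|\mathcal C|}\sum_{C\in\mathcal C}\psi(C)+\frac{|G|}a-(\text{total weight enumerated so far}).$$
Initially $\Psi=1$.

Suppose that on an increment $(g,\varepsilon)$ we added $g$ to $G$ with probability $a\varepsilon/(1+a\varepsilon)$. Each $\psi(C)$ would keep its expected value, and the expected value of $\Psi$ would not rise. So one of the two choices does not increase $\Psi$. We compute such a choice and make it.

Since the total weight is at most $1$, we always have $|G|\le2a$ and $\psi(C)\le2|\mathcal C|$. If $G$ never meets $C$, then $1+z\ge2^z$ on $[0,1]$ gives $2^{aw(C)}\le2|\mathcal C|$, and so $w(C)\le2^{-i}$. Therefore $G$ meets $[S]$.

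The list is enumerable from $X$, $m$ and $i$. By (P2), each of its members has weight at least $2^{-K(m,i\mid X)-c}/(2a)$, which is at least $Z(S)/(mq\log n)^c$. ∎

The last lemma is an inequality of the type introduced by Ahlswede and Gács [AG76].

**Lemma 12.** *Let $S$ and $S'$ be as in the proof of Theorem 11. There is $\gamma>0$, depending only on $\theta$, such that for all families $\mathcal A,\mathcal B$ of subsets of $X$,*
$$\mathbb P\{S\in\mathcal A,\ S'\in\mathcal B\}\le\mathbb P\{S\in\mathcal A\}^{1/2+\gamma}\;\mathbb P\{S'\in\mathcal B\}^{1/2}.$$

*Proof.* The pairs of indicators of $x\in S$ and $x\in S'$ are independent across $x$. Each pair has correlation $\rho=\sqrt{\theta/(1+\theta)}<1$. Let $\varphi$ be the indicator of $\mathcal A$. Expanding in the $\theta$-biased Fourier basis gives $\|\mathbb E[\varphi(S)\mid S']\|_2=\|T_\rho\varphi\|_2$, where $T_\rho$ is the noise operator.

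The general hypercontractivity theorem [OD14, Chapter 10] states that $\|T_\rho\varphi\|_2\le\|\varphi\|_{t/(t-1)}$ whenever $t>2$ and
$$\rho\le(t-1)^{-1/2}\min\{\theta,1-\theta\}^{1/2-1/t}.$$
This condition holds for $t$ close enough to $2$. The Cauchy–Schwarz inequality gives the claim with $\gamma=1/2-1/t$. ∎

## References

[AAABN09] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM J. Comput.* 39, 2009.

[AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4, 1976.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Inform. Process. Lett.* 24, 1987.

[BK26] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[CH67] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 1967.

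[Don02] D. Donoho. The Kolmogorov sampler. Technical report, Stanford University, 2002.

[EHS26] A. Ebtekar, M. Hutter and D. Sutherland. Understanding generalization requires universal induction. arXiv:2609.34458, 2026.

[GKRSW22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

[GL07] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 2007.

[Han16] S. Hanneke. The optimal sample complexity of PAC learning. *J. Mach. Learn. Res.* 17, 2016.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[LH11] T. Lattimore and M. Hutter. No free lunch versus Occam's razor in supervised learning. arXiv:1111.3846, 2011.

[LV08] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd edition. Springer, 2008.

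[MS23] N. Manoj and N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

[MWZ08] E. Martinian, G. Wornell and R. Zamir. Source coding with distortion side information. *IEEE Trans. Inform. Theory* 54, 2008.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Sch94] C. Schaffer. A conservation law for generalization performance. *ICML*, 1994.

[VV10] N. Vereshchagin and P. Vitányi. Rate distortion and denoising of individual data using Kolmogorov complexity. *IEEE Trans. Inform. Theory* 56, 2010.

[Wol96] D. Wolpert. The lack of a priori distinctions between learning algorithms. *Neural Computation* 8, 1996.

[ZS25] X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.
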